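# What Can a Learned World Model Certify Under Memoryless Confounding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Without hidden confounding, a model of the logged dynamics suffices for off-policy evaluation, and the behavioural policy never has to be learned. We determine what survives of this under the pairwise and marginal sensitivity models, for finite-horizon, finite-state problems with binary actions, a deterministic target and memoryless confounders. The usual latent analysis can fail even with the exact decoder of a Block MDP. In the worst case over positive propensities, coverage requires the latent level $1/(2-\Gamma)$ in the pairwise model and $1/(1+\Lambda-\Lambda^2)$ in the marginal model. Once $\Gamma>2$, or $\Lambda$ exceeds the golden ratio, no level suffices. We give a robust Bellman recursion that uses the next logged action in place of the propensity and is valid at the nominal level. In low-rank MDPs with features in a known finite class and known overlap and coverage constants, its value can be learned at rate $\tilde O(n^{-1/2})$ with no model of the behavioural policy. This value is optimal: when transitions are spread over order $N$ states and $n\ll\sqrt N$, no uniformly valid method reports an asymptotically smaller bound. For Block MDPs with uniform emissions and randomly drawn propensities, we also find the optimal bound in every regime $N^{1-1/k}\ll n\ll N^{1-1/(k+1)}$.

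## 1 Introduction

Off-policy evaluation (OPE) with rich observations is often carried out in the latent space of a world model. For unconfounded logs this is well founded. The policy value depends only on the initial law and the logged transition kernel, so a representation that captures the kernel is enough, however complicated the behavioural policy may be.

Under hidden confounding, sensitivity analysis bounds the value by a robust Bellman equation [Bruns-Smith, 2021, Bruns-Smith and Zhou, 2023]. That equation contains the propensity of every raw state. Wang et al. [2026] showed that compressing the state can amplify the sensitivity level and destroy coverage. Their remedy, SPRL, fits a propensity teacher on raw states and discourages the encoder from merging states that the teacher separates. They note that this does not certify coverage. What, then, can be certified by an analyst who can learn the dynamics but not the behavioural policy?

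We answer this question for finite-horizon, finite-state Markov decision processes (MDPs) with binary actions, a deterministic target and memoryless confounding. In general the answer is neither the usual latent bound nor the sharp raw-state bound. It is a third quantity, which we call the *next-action bound*. For both the pairwise and the marginal model, we prove the following.

- **Exact amplification.** We find the smallest latent level that guarantees coverage for all exact Block MDP decoders and all positive propensities. It is independent of the horizon, and it ceases to exist beyond a critical confounding level (Theorem 2).
- **A bound that survives compression.** Given an overlap constant, the next-action bound is valid at the nominal level. It exceeds the sharp raw-state bound by at most a second-order term. Every encoder that exactly predicts the joint law of the reward, next code and next logged action preserves it (Theorem 3).
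- **Certified representation learning.** In low-rank MDPs with a finite realizable feature class and known overlap and coverage constants, we learn the features and the bound together. The sample size is polynomial and does not depend on the number of states or on the complexity of the behavioural policy (Theorem 4).
- **Optimality.** At every sufficiently diffuse problem, no uniformly valid method improves on this bound before states start to repeat in the data, even if it is given the logged kernel (Theorem 5). For Block MDPs with uniform emissions and random propensities, we determine what repeated visits add (Theorem 6).

## 2 Preliminaries

**Confounded MDP.** States lie in disjoint finite layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. At step $t$, a hidden $U_t$ is drawn given $S_t$, independently of the past. The action $A_t\in\{0,1\}$ follows $\pi_b(\cdot\mid S_t,U_t)\in(0,1)$. Then $(R_t,S_{t+1})$ is drawn given $(S_t,A_t,U_t)$. Rewards take finitely many values in $[0,1]$. This time-varying model differs from the main sequential model of Wang et al. [2026], in which one confounder persists and does not affect transitions.

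The target $\pi_e$ is deterministic. We relabel the actions at each state so that it always plays 1, and write $V(\pi_e)$ for its expected total reward. We treat upper bounds; lower bounds follow on replacing $R_t$ by $1-R_t$.

The logged process is Markov. It is described by the initial law $\mu_1$, the propensity $e(s)=P(A_t=1\mid S_t=s)$, and the kernels $P_a(r,s'\mid s)$ of $(R_t,S_{t+1})$ given $S_t=s$, $A_t=a$. We keep only states with $\mu_t(s):=P(S_t=s)>0$.

**Sensitivity models.** Let $\mathrm{odds}(p)=p/(1-p)$, and fix a finite level $g\ge1$.

- The *pairwise* model [Rosenbaum, 2002], with $\Gamma=g$, requires $\mathrm{odds}\,\pi_b(1\mid s,u)\le g\,\mathrm{odds}\,\pi_b(1\mid s,u')$.
- The *marginal* model [Tan, 2006], with $\Lambda=g$, requires $\mathrm{odds}\,\pi_b(1\mid s,u)/\mathrm{odds}\,e(s)\in[1/g,g]$.

Both conditions range over supported values. A *level-$g$ problem* is a confounded MDP that satisfies the chosen model.

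A *$g$-tilt* of a distribution is a density $L$ with respect to it such that $\max L\le g\min L$ (pairwise) or $1/g\le L\le g$ (marginal). An $\infty$-tilt is any density. Put
$$\rho_g(X)=\max\{\mathbb E[LX]: L\text{ is a }g\text{-tilt}\}.$$
For $X\in[0,H]$ and finite $g$, this depends only on the *stop-loss curve* $f_q=\mathbb E(X-q)_+$:
$$\rho_g(X)=\max_{(l,h)\in B_g}\ \min_{q\in[0,H]}\big\{l f_0+(1-l)q+(h-l)f_q\big\}.\tag{1}$$
Here $B_g=\{(l,gl):1/g\le l\le1\}$ in the pairwise model and $B_g=\{(1/g,g)\}$ in the marginal model. This formula and the next lemma are known [Rockafellar and Uryasev, 2000, Yadlowsky et al., 2022, Dorn et al., 2022, Bruns-Smith and Zhou, 2023]. Appendix A gives short proofs.

**Lemma 1.** *The target transition kernels of the level-$g$ problems with a given logged law are exactly*
$$P_1(r,s'\mid s)\,\{e(s)+(1-e(s))L_s(r,s')\},$$
*where each $L_s$ is a $g$-tilt of $P_1(\cdot\mid s)$.*

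The sharp raw-state bound is therefore attained, and it equals $V^+=\mathbb E V_1^+(S_1)$, where $V^+_{H+1}=0$ and
$$V_t^+(s)=e(s)\,\mathbb E X+(1-e(s))\,\rho_g(X),\qquad X=R_t+V^+_{t+1}(S_{t+1})\ \text{ under }P_1(\cdot\mid s).\tag{2}$$

**World models.** An encoder $\phi$ maps each layer to its own set of codes, and $Z_t=\phi(S_t)$. We assume that the target is $\phi$-measurable. The following three properties concern only the logged law.

- $\phi$ is *self-predictive* if $(R_t,Z_{t+1})\perp\!\!\!\perp S_t\mid Z_t,A_t$. This is the ideal of a latent dynamics model.
- $\phi$ is *next-action predictive* if $(R_t,Z_{t+1},A_{t+1})\perp\!\!\!\perp S_t\mid Z_t,A_t$, with $A_{H+1}$ omitted.
- $\phi$ is a *Block decoder* [Du et al., 2019] if, for some emission law $\omega$, we have $P_a(r,s'\mid s)=\bar P_a(r,\phi(s')\mid\phi(s))\,\omega(s'\mid\phi(s'))$ and $P(S_1=s\mid Z_1=z)=\omega(s\mid z)$.

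Every encoder through which the kernels $P_a$ factor is next-action predictive. This includes Block decoders. So is every self-predictive encoder with the exact propensity homogeneity that SPRL seeks.

The usual *latent bound* $W_{g'}$ applies (2) at level $g'$ to the latent kernel and the latent propensity $\bar e(z)=P(A_t=1\mid Z_t=z)$.

## 3 Exact World Models Can Break Sensitivity Analysis

**Selection on the next propensity.** By Lemma 1, a confounder can distort the transition at $s$ in proportion to $1-e(s)$. Two states with identical logged dynamics but different propensities thus have different worst-case values. A world model has no reason to separate them. One step earlier, however, the confounder can steer the process toward the state where it will have more freedom. This is a sequential form of the state selection identified by Wang et al. [2026], and its cost can be computed exactly.

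**Theorem 2 (Exact amplification).** *Fix $1<g<\infty$ and $1\le g'\le\infty$. Let $c=g$ in the pairwise model and $c=g^2$ in the marginal model.*

*(a) If*
$$1-1/g'\ \ge\ c\,(1-1/g),\tag{3}$$
*then $V(\pi_e)\le W_{g'}$ for every level-$g$ problem, every Block decoder and every horizon.*

*(b) If (3) fails, some level-$g$ problem with a Block decoder and $H=2$ has $V(\pi_e)>W_{g'}$. For every $\varepsilon>0$ there is also such a problem, with a longer horizon and total reward in $\{0,1\}$, for which $W_{g'}\le\varepsilon$ and $V(\pi_e)\ge1-\varepsilon$.*

*(c) Some level-$g$ problem with a self-predictive encoder and $H=2$ has $V(\pi_e)>W_\infty$.*

*Proof sketch (full proof in Appendix B).* Under the target policy, the law of $S_t$ given the latent history is at most $c\,\omega(\cdot\mid Z_t)$. The share of the next transition that can be distorted therefore grows by a factor of at most $c$, and a $g'$-tilt absorbs this under (3). A rare state of low propensity attains the factor $c$ in the limit. □

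Solving (3) gives Table 1. For $\Gamma>2$ or $\Lambda>(1+\sqrt5)/2$, even unrestricted reweighting of the observed latent transitions can miss the true value.

*Table 1: Smallest latent level that is valid for all Block decoders. The three numerical levels are those used in the experiments of Wang et al. [2026].*

| Model | Required level | $g=1.35$ | $g=1.65$ | $g=2.23$ |
|---|---|---|---|---|
| Pairwise | $1/(2-g)$ | 1.54 | 2.86 | none |
| Marginal | $1/(1+g-g^2)$ | 1.90 | none | none |

## 4 Which Bound Survives a World Model?

Raising the level is not a general repair, so we change the recursion. From now on assume *overlap*: $e(s)\in[\eta,1-\eta]$ for a known $\eta\in(0,\tfrac12)$.

A single visit to $s$ cannot distinguish the propensity $e(s)$ from a random propensity with the same mean. The least favourable random propensity takes only the extreme values. Accordingly, attach to $S_t$ an auxiliary variable $\xi_t\in\{\eta,1-\eta\}$, drawn given $S_t$ alone, with $\mathbb E[\xi_t\mid S_t]=e(S_t)$. Set $Q_{H+1}=0$ and
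$$Q_t(s,\xi)=\xi\,m_t(s)+(1-\xi)\,m_t^+(s),\qquad m_t(s)=\mathbb EX,\quad m_t^+(s)=\rho_g(X),\tag{4}$$
where $X=R_t+Q_{t+1}(S_{t+1},\xi_{t+1})$ given $S_t=s$, $A_t=1$. The *next-action bound* is
$$V^\star=\mathbb E\,Q_1(S_1,\xi_1).$$

**Removing the propensity.** For a function $y$ on $\{\eta,1-\eta\}$, let $y^\sharp$ be its affine extension to $[0,1]$. The variables $\xi_{t+1}$ and $A_{t+1}$ have the same conditional mean, so
$$\mathbb E[y(\xi_{t+1})\mid S_t,A_t,R_t,S_{t+1}]=\mathbb E[y^\sharp(A_{t+1})\mid S_t,A_t,R_t,S_{t+1}].\tag{5}$$
Here $y$ may depend on the conditioning variables. By (1) and (5), every quantity in (4) comes from regressions of observed labels on $S_t$. Formally, at $\eta=0$ one can take $\xi_t=A_t$, and (4) becomes a robust version of the SARSA backup [Rummery and Niranjan, 1994].

**Theorem 3 (The next-action bound).** *Consider a level-$g$ problem with overlap $\eta$, and let $\kappa=(g-1)/(g+1)$.*

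*(a) $V(\pi_e)\le V^+\le V^\star\le V^++\kappa^2H(H-1)$.*

*(b) If $\phi$ is next-action predictive, then $Q_t(s,\xi)$ depends on $s$ only through $\phi(s)$, and the law of the latent trajectory $(Z_t,A_t,R_t)_t$ determines $V^\star$.*

*(c) In that case, some level-$g$ problem with overlap $\eta$ and a next-action predictive encoder has the same latent trajectory law and has value $V^\star$.*

*Proof sketch (full proof in Appendix C).* Replacing $e(s)$ by $\xi$ spreads the continuation value and so raises $\rho_g$. The spread is of order $\kappa$, and $\rho_g$ responds to it at order $\kappa$. Part (b) follows from (5). For (c), take the pairs $(z,\xi)$ as states. □

Thus $V^\star$ is the smallest valid bound that can be computed from the latent law of such an encoder, and all such encoders give the same value. It equals $V^+$ when $g=1$ or $H=1$. A gap requires both confounding and more than one decision.

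## 5 Next-Action Representation Learning

We now learn the representation and the bound from $n\ge H+1$ independent trajectories.

### 5.1 Assumptions

**Low rank.** We are given a finite class $\Psi$ of maps from states to $\mathbb R^d$. For each $t$, some $\psi_t^*\in\Psi$ satisfies $P_1(r,s'\mid s)=\langle\psi_t^*(s),\theta_t(r,s')\rangle$ on $\mathcal S_t$. The factor $\theta_t$ is unknown and unrestricted.

**Coverage.** For a known $C\ge1$, we have $P_a(s'\mid s)\le C\mu_{t+1}(s')$ for all $t<H$, $s\in\mathcal S_t$, $a$ and $s'$ [Munos, 2003].

A Block MDP whose decoder lies in a known finite class satisfies both, with one-hot features and $C=1/\min_{t,z}P(Z_t=z)$. No structure is assumed for the propensity.

### 5.2 The Objective

Split the data into $H+1$ folds of size $n_0=\lfloor n/(H+1)\rfloor$. Let $\mathcal G=\{0,H/n_0,\dots,H\}$ and $\hat Q_{H+1}=0$. For $t=H,\dots,1$, use fold $t$ as follows.

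**Labels.** For each trajectory and each $q\in\mathcal G$, put
$$Y_q=y^\sharp(A_{t+1}),\qquad y(\xi)=\big(R_t+\hat Q_{t+1}(S_{t+1},\xi)-q\big)_+.$$
At $t=H$ the label is simply $(R_H-q)_+$.

**Features.** Let $\mathcal F_\psi$ consist of the functions $\langle\psi,w\rangle$ on $\mathcal S_t$ that are bounded by $H$ in absolute value, and let $\mathcal F=\bigcup_\psi\mathcal F_\psi$. Let $\mathcal L_q(f)$ be the fold average of $A_t(f(S_t)-Y_q)^2$. Adapting the min–max rule of Modi et al. [2024], choose
$$\hat\psi\in\arg\min_{\psi\in\Psi}\ \max_{q\in\mathcal G}\Big\{\min_{\mathcal F_\psi}\mathcal L_q-\min_{\mathcal F}\mathcal L_q\Big\},\qquad \hat f_q\in\arg\min_{\mathcal F_{\hat\psi}}\mathcal L_q.\tag{6}$$

**Backup.** Let $\hat m_t=\hat f_0$. Let $\hat m_t^+$ be the right side of (1), computed from $\hat f$ with $q$ restricted to $\mathcal G$. Clip both to $[0,H-t+1]$, and set $\hat Q_t=\xi\hat m_t+(1-\xi)\hat m_t^+$.

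The output $\hat V$ is the average of $A_1\hat m_1(S_1)+(1-A_1)\hat m_1^+(S_1)$ over the remaining fold.

**Theorem 4 (Finite-sample certificate).** *Under overlap, low rank and coverage, with probability at least $1-\alpha$,*
$$|\hat V-V^\star|\le\varepsilon_n:=K g^2H^{5/2}\sqrt{\frac{Cd\,\{d\log n+\log(|\Psi|/\alpha)\}}{\eta\,n}},$$
*where $K$ is an absolute constant. On this event $V(\pi_e)\le\hat V+\varepsilon_n$ for every level-$g$ problem with the given logged law.*

*Proof sketch (full proof in Appendix D).* By (5), each regression function is linear in $\psi_t^*$, whatever the propensity. Tilts preserve constants, so each regression error is reweighted only once and the errors add over the horizon. □

## 6 Can Any Method Do Better?

Theorem 3(c) concerns analysts who see only the codes. The next result allows any use of the raw trajectories, together with exact knowledge of the logged kernels. It holds at each individual problem.

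**Theorem 5 (Optimality).** *Fix a logged law $P$ with overlap $\eta$, coverage $C$ and at most $N$ states per layer. Suppose that $\mu_1(s)\le\delta$, and that $P_a(s'\mid s)\le\delta$ for $t<H$. For $\beta\in(0,1)$ put $\lambda=\log(4HN^2/\beta)$, and assume $2C^2H^2\delta\lambda\le1$.*

*Let $\tilde V$ be any function of $n$ trajectories. Suppose that $\tilde V\ge V(\pi_e)$ with probability at least $1-\alpha$ in every level-$g$ problem that has the same $\mu_1,P_0,P_1$, overlap $\eta$ and coverage $2C$. Then*
$$P\Big(\tilde V\ge V^\star-2gH^2\sqrt{\delta\lambda}\Big)\ \ge\ 1-\alpha-2\beta-\tfrac12Hn^2\delta .$$

*Proof sketch (full proof in Appendix E).* Round each propensity independently and without bias to $\eta$ or $1-\eta$. The data keep their law until a state repeats, while the sharp bound of the rounded problem concentrates at $V^\star$. □

The problems in Theorem 5 share the kernel of $P$, so they are low rank whenever $P$ is. Hold $g,H,d,C,\eta,|\Psi|$ fixed, and let $\delta=O(1/N)$ and $1\ll n\ll\sqrt N$. Theorem 4, used with $2C$, gives a uniformly valid bound equal to $V^\star+o(1)$. Theorem 5 shows that none is asymptotically smaller.

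### 6.1 Repeated Visits

Fix a finite latent MDP in which every cell is reachable. Give each cell $N$ raw states with uniform emission, and let the analyst know the decoder, the initial law and the kernels. For a family $\nu=(\nu_z)$ of laws on $[\eta,1-\eta]$, let $J(\nu)$ be the value of recursion (4) when $\xi_t\sim\nu_{Z_t}$. If $\hat\nu_z$ is the empirical law of the propensities in cell $z$, then $V^+=J(\hat\nu)$. Define
$$J_k(\nu)=\max\{J(\nu'):\ \nu_z'\text{ and }\nu_z\text{ have the same first }k\text{ moments for every }z\}.$$

Call $\tilde V$ *asymptotically valid* if $\liminf_N\inf P(\tilde V\ge V(\pi_e))\ge1-\alpha$. The infimum is over level-$g$ problems with this initial law, these kernels and overlap $\eta$.

**Theorem 6 (Sample-size thresholds).** *In this setting, draw the raw propensities independently, using $\nu_z$ in cell $z$. Fix $k\ge1$ and let $N\to\infty$ with $N^{1-1/k}\ll n\ll N^{1-1/(k+1)}$.*

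*(a) Every asymptotically valid $\tilde V$ satisfies $\liminf P(\tilde V\ge J_k(\nu)-\varepsilon)\ge1-\alpha$ for all $\varepsilon>0$.*

*(b) Some asymptotically valid $\tilde V$ converges in probability to $J_k(\nu)$.*

*(c) For every $g>1$, there is an example with $H=2$ in which $J_k(\nu)>J(\nu)$ for all $k$.*

The proof is in Appendix F. The first level $J_1$ is the next-action bound. Under exact propensity homogeneity each $\nu_z$ is a point mass, so $J_2=J$. The homogeneity sought by SPRL can therefore be exploited when $n\gg\sqrt N$, but not when $n\ll\sqrt N$. In the example of part (c), the sharp raw-state bound cannot be certified with $N^{1-\varepsilon}$ trajectories for any $\varepsilon>0$.

## 7 Related Work

**Confounding-robust off-policy evaluation.** Memoryless confounding is studied by Kallus and Zhou [2020], Bruns-Smith [2021] and Kausik et al. [2024]. The closest method is the robust fitted Q-iteration of Bruns-Smith and Zhou [2023]. It targets (2) in the marginal model with function approximation, and its operator contains the raw propensity. Theorems 5 and 6 show that a model of the dynamics cannot replace knowledge of that propensity.

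Bennett et al. [2024] specify the uncertainty set directly on transitions and need no behavioural policy. To cover our model with a fixed set, one replaces every propensity by $\eta$. This can lose a term of order $\kappa$ even when $H=1$, whereas $V^\star$ loses at most order $\kappa^2$. Zhang and Bareinboim [2025] use the logged action to switch between observed and worst-case continuations, without a sensitivity level. Tan [2023] derives sharp longitudinal bounds and notes that they grow with smaller propensities and noisier outcomes.

**Representation-induced causal bias.** Wang et al. [2026] posed the question of sensitivity under learned states, identified state selection, and gave sufficient conditions for preservation. Melnychuk et al. [2024] and Clivio et al. [2026] study the bias from discarding observed confounders in one step. Hao et al. [2024] study state abstractions for unconfounded OPE. In Theorem 2 the encoder discards nothing that predicts the logged rewards or latent transitions, and the failure disappears at $g=1$.

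**Lower-bound techniques.** Hiding an irregular propensity in a large state space goes back to Robins and Ritov [1997]. Collision and moment-matching arguments are standard in distribution testing [Paninski, 2008, Valiant, 2011]. We use these devices with the logged kernel held fixed. In that situation unconfounded OPE is trivial, and the remaining obstacle is the nonlinearity of (2) in future propensities.

## 8 Conclusion

Under memoryless confounding, an exact world model does not make the usual latent sensitivity analysis valid. Beyond a critical level, no inflation of the sensitivity parameter repairs it. Backing up through the next logged action does. Under the conditions of Theorems 4 and 5, the resulting bound can be learned without a propensity teacher, and it is asymptotically the best that can be certified.

**Limitations and future work.** We do not treat stochastic targets, continuous spaces or confounders with memory. The thresholds of Theorem 2 are worst cases over all positive propensities, and a fixed overlap constant may permit less inflation. Block and low-rank structure are assumed for the logged kernel only, and the lower bounds let the confounder shift emissions. The certificate of Theorem 4 needs realizability and known $\eta$ and $C$. Its search over $\Psi$ may be expensive, and we do not claim that its polynomial factors are optimal.

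## References

A. Bennett, N. Kallus, M. Oprescu, W. Sun, and K. Wang. Efficient and sharp off-policy evaluation in robust Markov decision processes. *NeurIPS*, 2024.

D. Bruns-Smith. Model-free and model-based policy evaluation when causality is uncertain. *ICML*, 2021.

D. Bruns-Smith and A. Zhou. Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662, 2023.

O. Clivio, A. D'Amour, A. Franks, D. Bruns-Smith, C. Holmes, and A. Feller. Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811, 2026.

J. Dorn, K. Guo, and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449, 2022.

S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

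M. Hao, P. Su, L. Hu, Z. Szabó, Q. Zhao, and C. Shi. Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531, 2024.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*, 2020.

C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. *AISTATS*, 2024.

V. Melnychuk, D. Frauen, and S. Feuerriegel. Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*, 2024.

A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, and A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. *JMLR*, 2024.

R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

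J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

P. Rosenbaum. *Observational Studies*. Springer, 2002.

G. Rummery and M. Niranjan. On-line Q-learning using connectionist systems. Technical report, University of Cambridge, 1994.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

S. Wang, X. Chen, Q. Z. Sheng, and L. Yao. When do learned state representations break sensitivity analysis? *NeurIPS*, 2026.

S. Yadlowsky, H. Namkoong, S. Basu, J. Duchi, and L. Tian. Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 2022.

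J. Zhang and E. Bareinboim. Causal eligibility traces for confounding robust off-policy evaluation. *UAI*, 2025.

## A Tilts and the Raw-State Bound

**Proof of Lemma 1.** By Bayes' rule, the density of $P(u\mid s,A=0)$ with respect to $P(u\mid s,A=1)$ is $\mathrm{odds}\,e(s)/\mathrm{odds}\,\pi_b(1\mid s,u)$. This is a $g$-tilt. Its conditional expectation given $(s,A=1,r,s')$ is a $g$-tilt $L_s$. Splitting $P(u\mid s)$ according to $A$ gives the stated kernel.

Conversely, given $L_s$, let $U$ take values $u=(r,s')$ with
$$P(u,A=1\mid s)=e(s)P_1(u\mid s),\qquad P(u,A=0\mid s)=(1-e(s))P_1(u\mid s)L_s(u).$$
Let action 1 produce the outcome $U$, and let action 0 draw independently from $P_0(\cdot\mid s)$. This problem has level $g$, the given logged law and the stated target kernel. □

**Proof of (1).** The $g$-tilts are the densities with $l\le L\le h$ for some $(l,h)\in B_g$. For such $L$,
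$$\mathbb E[LX]=l\,\mathbb EX+(1-l)q+\mathbb E[(L-l)(X-q)]\le lf_0+(1-l)q+(h-l)f_q .$$
Equality holds if $L=h$ on $\{X>q\}$ and $L=l$ on $\{X<q\}$. Since $l\le1\le h$, we can choose a quantile $q$ and a value of $L$ on $\{X=q\}$ so that $\mathbb EL=1$. □

We use three properties of $\rho_g$ for finite $g$. The first two also hold for the plain mean.

**(P1)** By (1), $\rho_g$ is nondecreasing in the stop-loss curve. A uniform change of $\varepsilon$ in the curve changes it by at most $g\varepsilon$.

**(P2)** As a maximum of expectations, $\rho_g$ is subadditive, and $|\rho_g(X)-\rho_g(X')|\le\max_L\mathbb E[L|X-X'|]$.

**(P3)** $0\le\rho_g(X)-\mathbb EX\le\kappa(\max X-\min X)$. Indeed, in both models $L\in[1/g,g]$. Hence $(L-1)_+\le\frac{g-1}{g-1/g}(L-1/g)$, which gives $\mathbb E(L-1)_+\le\kappa$.

## B Proof of Theorem 2

### B.1 Sufficiency

Run the target policy, and let $b_t$ be the law of $S_t$ given $(Z_1,R_1,\dots,R_{t-1},Z_t)$. We first show that $b_t\le c\,\omega(\cdot\mid Z_t)$. This is clear for $t=1$. By Lemma 1,
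$$b_{t+1}(s')\propto\omega(s'\mid Z_{t+1})M(s'),\qquad M(s')=\sum_s b_t(s)\{e(s)+(1-e(s))L_s(R_t,s')\}.$$
Any two values of a $g$-tilt have ratio at most $c$. The same is then true of $M$, which proves the claim.

Write $z=Z_t$ and $p_t=\sum_sb_t(s)(1-e(s))$. The logged law of $S_t$ given $Z_t$ is $\omega$, so $p_t\le c(1-\bar e(z))$. Given the latent history, $(R_t,Z_{t+1})$ has density $1+p_t(\bar L-1)$ with respect to $\bar P_1(\cdot\mid z)$, where
$$\bar L(r,z')=\frac1{p_t}\sum_{s,s'}b_t(s)(1-e(s))\,\omega(s'\mid z')L_s(r,s').$$
Averaging preserves the tilt constraints, so $\bar L$ is a $g$-tilt. The density can therefore be written as $\bar e(z)+(1-\bar e(z))L'$, where $L'$ is a convex combination of $1$ and
$$L''=1+c(\bar L-1).$$

We check that $L''$ is a $g'$-tilt. It has mean one. Put $\gamma=c(1-1/g)$. By (3), $L''\ge1-\gamma\ge1/g'$, which settles the case $g'=\infty$. For finite $g'$ we have $\gamma<1$. Since $g\gamma\ge g-1$,
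$$1+g\gamma\le\frac1{1-\gamma}\le g'.$$

In the marginal model, $L''\le1+c(g-1)=1+g\gamma\le g'$. In the pairwise model, put $l=\min\bar L\in[1/g,1]$. Then
$$\frac{\max L''}{\min L''}\le\frac{1+c(gl-1)}{1+c(l-1)}.$$
The right side is monotone in $l$. Its endpoint values are $1/(1-\gamma)$ and $1+g\gamma$, and both are at most $g'$.

Thus, after every latent history, the true latent transition is allowed by the recursion for $W_{g'}$. Backward induction gives $V(\pi_e)\le W_{g'}$.

### B.2 Necessity

Put $k=1-1/g$ and $k'=1-1/g'$, and suppose $k'<ck$. We compute with some propensities equal to 0 or 1. For a Block decoder, $V^+$ and $W_{g'}$ are continuous in the propensities. A strict inequality $V^+>W_{g'}$ therefore persists when they are moved slightly into $(0,1)$, and Lemma 1 then gives a problem with $V(\pi_e)=V^+$.

In both examples the logged kernels do not depend on the action. Step 1 has one state, with propensity 0 and reward 0. Step 2 has a cell $\{x,y\}$ with emission probabilities $(p,1-p)$ and propensities $(0,1)$.

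**Pairwise model.** This is the only cell at step 2. Its reward is 0 with probability $\sigma$ and 1 otherwise. Then $\rho_g(R)-\mathbb ER=\sigma k_\sigma(g)$, where $k_\sigma(g)=1-1/(\sigma+g(1-\sigma))$. Hence
$$W_{g'}=1-\sigma+p\sigma k_\sigma(g'),\qquad V^+=1-\sigma+\frac{gp}{gp+1-p}\,\sigma k_\sigma(g).$$
As $p,\sigma\to0$, we get $(V^+-W_{g'})/(p\sigma)\to gk-k'>0$.

**Marginal model.** The cell $\{x,y\}$ has probability $\frac12$ and a Bernoulli$(\frac12)$ reward, so $\rho_g(R)=(1+k)/2$. A second, singleton cell has the constant reward $w=(1+pk')/2$. Both cells have latent value $w$, so $W_{g'}=w$.

Take $p\le1/(g+1)$. At step 1, tilt $x$ by $g$, tilt $y$ by $1/g$, and tilt the singleton by $2-gp-(1-p)/g\in[1,g]$. The raw values of $x$ and $y$ are $(1+k)/2$ and $1/2$. Hence
$$V^+-W_{g'}\ \ge\ \frac p4\Big\{gk-k'\Big(gp+\frac{1-p}g\Big)\Big\}.$$
This is positive for small $p$, because $k'<g^2k$.

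**Long horizons.** Fix one of these problems, with positive propensities, true value $v$ and latent bound $w<v$. Concatenate $j$ copies, and record the running total of their original rewards in both the state and its code. Pay a single final reward of 1 if the total is at least $j(v+w)/2$. The encoder is still a Block decoder.

Under any latent tilts, each copy contributes a conditional mean of at most $w$. Under the true dynamics, the contributions are independent with mean $v$. The Azuma–Hoeffding inequality bounds both $W_{g'}$ and $1-V(\pi_e)$ by $\exp\{-j(v-w)^2/2\}$.

### B.3 Self-Predictive Encoders

Let step 1 have two equally likely states $x_1,y_1$, and let step 2 have states $x_2,y_2$. Put $e(x_t)=\varepsilon$ and $e(y_t)=1-\varepsilon$. Action 1 at $x_1$ leads to $x_2$, and every other transition leads to $y_2$. The only reward is a Bernoulli$(\frac12)$ variable at step 2. The encoder that is constant on each layer is self-predictive.

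The logged probability of $x_2$ is $\varepsilon/2$. So $1-\bar e\le3\varepsilon/2$ at step 2, and $W_\infty\le\frac12+\varepsilon$. Under the target, $x_2$ has probability $\frac12$. Therefore
$$V^+\ge\tfrac12+\tfrac12(1-\varepsilon)\big(\rho_g(R)-\tfrac12\big).$$
Since $\rho_g(R)>\frac12$, this exceeds $W_\infty$ for small $\varepsilon$. □

## C Proof of Theorem 3

**(a)** Put
$$\bar Q_t(s)=\mathbb E[Q_t(s,\xi_t)\mid S_t=s]=e(s)m_t(s)+(1-e(s))m_t^+(s).$$
Suppose $\bar Q_{t+1}\ge V_{t+1}^+$. Jensen's inequality, applied conditionally on $(R_t,S_{t+1})$, shows that the stop-loss curve of $R_t+Q_{t+1}(S_{t+1},\xi_{t+1})$ dominates that of $R_t+V^+_{t+1}(S_{t+1})$. By (P1), $\bar Q_t\ge V_t^+$. Induction gives $V^+\le V^\star$.

For the last inequality, let $t<H$. The variable
$$Y=Q_{t+1}(S_{t+1},\xi_{t+1})-\bar Q_{t+1}(S_{t+1})=(e(S_{t+1})-\xi_{t+1})\,(m^+_{t+1}-m_{t+1})(S_{t+1})$$
has mean zero. By (P3), $|Y|\le\kappa(H-t)$. By (P3) again, $\rho_g(Y)\le2\kappa^2(H-t)$. Now (P2) gives
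$$\max(\bar Q_t-V_t^+)\le\max(\bar Q_{t+1}-V_{t+1}^+)+2\kappa^2(H-t).$$
Since $\bar Q_H=V_H^+$, summing over $t$ proves the claim.

**(b)** By (5), the law of $(R_t,Z_{t+1},\xi_{t+1})$ given $(S_t,A_t)$ is determined by that of $(R_t,Z_{t+1},A_{t+1})$. It therefore depends only on $(Z_t,A_t)$ and is a function of the latent law. Likewise the law of $(Z_1,A_1)$ determines that of $(Z_1,\xi_1)$. Backward induction in (4) proves the claim.

**(c)** Take the pairs $(z,\xi)$ as states, with propensity $\xi$ and code $z$. Start from the law of $(Z_1,\xi_1)$. Under action $a$, use as logged kernel the law of $(R_t,Z_{t+1},\xi_{t+1})$ given $Z_t=z$, $A_t=a$. This kernel factors through the code, so the encoder is next-action predictive.

In both problems the latent trajectory is Markov in $(Z_t,A_t)$. The two have the same initial law and the same kernel, by (5) with $y(\xi)=\xi$. Recursion (2) for the new problem is exactly (4). Its sharp bound is therefore $V^\star$, and Lemma 1 shows that this is attained. □

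## D Proof of Theorem 4

Write $\iota=d\log n+\log(|\Psi|/\alpha)$. The symbol $\lesssim$ hides absolute constants.

**Regression.** Fix $t$ and condition on the folds that determine $\hat Q_{t+1}$. The function $y$ takes values in $[0,H]$. The slope of $y^\sharp$ is at most $|\hat m^+_{t+1}-\hat m_{t+1}|\le H$ in absolute value. Hence $|Y_q|\le2H$.

By (5), $f_q(s):=\mathbb E[Y_q\mid S_t=s,A_t=1]$ is the stop-loss curve of $R_t+\hat Q_{t+1}(S_{t+1},\xi_{t+1})$. It is the integral of a $[0,H]$-valued function of $(r,s')$ against $P_1(\cdot\mid s)$. Thus $f_q\in\mathcal F_{\psi_t^*}$.

Let $\|f\|^2=\mathbb E[A_tf(S_t)^2]$, which is a norm on functions on $\mathcal S_t$. For $f\in\mathcal F$, the variable $D=A_t\{(f(S_t)-Y_q)^2-(f_q(S_t)-Y_q)^2\}$ satisfies
$$\mathbb ED=\|f-f_q\|^2,\qquad|D|\le12H^2,\qquad\mathbb ED^2\le36H^2\,\mathbb ED.$$
Each $\mathcal F_\psi$ is a sup-norm ball of radius $H$ in dimension at most $d$. It has an $(H/n_0)$-net of size at most $(3n_0)^d$, and moving to the net changes $D$ by at most $6H^2/n_0$. Apply Bernstein's inequality and take a union bound. With probability at least $1-\alpha/(H+1)$, all $q\in\mathcal G$ and $f\in\mathcal F$ satisfy
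$$\big|\mathcal L_q(f)-\mathcal L_q(f_q)-\|f-f_q\|^2\big|\le\tfrac12\|f-f_q\|^2+\tau,\qquad\tau\lesssim H^2\iota/n_0.$$
On this event the objective in (6) is at most $\tau$ at $\psi_t^*$, and hence at $\hat\psi$. So $\mathcal L_q(\hat f_q)\le\mathcal L_q(f_q)+\tau$, which gives $\|\hat f_q-f_q\|^2\le4\tau$ for every $q\in\mathcal G$.

**Uniformity in $q$.** All the differences $\hat f_q-f_q$ lie in the span of the coordinates of $\hat\psi$ and $\psi_t^*$. Let $(u_j)$ be an orthonormal basis of this span, with at most $2d$ elements. By Cauchy–Schwarz, $\max_q(\hat f_q-f_q)^2\le4\tau\sum_ju_j^2$ pointwise. Hence $\|\max_q|\hat f_q-f_q|\|^2\le8d\tau$.

The expression in (1) is $g$-Lipschitz in $q$, so restricting $q$ to $\mathcal G$ costs at most $gH/n_0$. Clipping does not increase the error. Thus $\hat Q_t(s,\xi)$ differs from the exact backup (4) of $\hat Q_{t+1}$ by at most
$$\zeta_t(s):=g\Big(\max_{q\in\mathcal G}|\hat f_q-f_q|(s)+\frac H{n_0}\Big).$$
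By overlap, for every $t$,
$$\big(\mathbb E\zeta_t(S_t)^2\big)^{1/2}\le\bar\zeta,\qquad\text{where }\ \bar\zeta\lesssim gH\sqrt{d\iota/(\eta n_0)}.$$

**Propagation.** We claim that
$$\max_\xi|\hat Q_t-Q_t|(s,\xi)\le\zeta_t(s)+(H-t)\,g\sqrt C\,\bar\zeta.$$
This holds at $t=H$. Every tilt is at most $g$ and has mean one. So (P2) and the claim at $t+1$ bound the error at $t$ by
$$\zeta_t(s)+g\,\mathbb E[\zeta_{t+1}(S_{t+1})\mid S_t=s,A_t=1]+(H-t-1)\,g\sqrt C\,\bar\zeta.$$
By Jensen's inequality and coverage, the conditional expectation is at most $\sqrt C\,\bar\zeta$. This proves the claim.

Finally, $\hat V$ is an average of independent $[0,H]$-valued variables with mean $\mathbb E\hat Q_1(S_1,\xi_1)$. By Hoeffding's inequality, its deviation is $\lesssim H\sqrt{\iota/n_0}$ with probability at least $1-\alpha/(H+1)$. Altogether,
$$|\hat V-V^\star|\lesssim g^2H^2\sqrt{Cd\iota/(\eta n_0)}.$$
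Now use $n_0\ge n/(4H)$ and Theorem 3(a). □

## E Proof of Theorem 5

Independently for each state in layers $1,\dots,H$, draw $\xi(s)\in\{\eta,1-\eta\}$ with mean $e(s)$. Let $P^\xi$ be the logged law with these propensities and the original $\mu_1,P_0,P_1$. Note that $\mu_t\le\delta$ for $t\le H$, and that $\delta\ge1/N$.

**Indistinguishability.** Consider a data set in which no state of layers $1,\dots,H$ repeats. Its likelihood contains one factor $\xi(s)$ or $1-\xi(s)$ for each of these visited states. Its probability under the mixture over $\xi$ therefore equals its probability under $P$. The total variation distance between the two $n$-sample laws is thus at most the $P$-probability of a repeat, which is at most $Hn^2\delta/2$.

**Value.** For $t<H$ and $s\in\mathcal S_t$, let
$$f_q^\xi(s)=\sum_{s'}\sum_rP_1(r,s'\mid s)\big(r+Q_{t+1}(s',\xi(s'))-q\big)_+.$$
Its mean is the stop-loss curve $f_q(s)$ used in (4). The terms indexed by $s'$ are independent, and their squared ranges sum to at most $H^2\delta$.

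Apply Hoeffding's inequality to $f^\xi_q(s)$ for all such $s$ and all $q\in\{0,H/N,\dots,H\}$. Apply it also to $\sum_s\mu_1(s)Q_1(s,\xi(s))$, whose mean is $V^\star$. There are at most $2HN^2$ sums. With probability at least $1-\beta$, each is within $H\sqrt{\delta\lambda/2}$ of its mean.

Stop-loss curves are 1-Lipschitz, so on this event
$$\sup_{q\in[0,H]}|f_q^\xi(s)-f_q(s)|\le H\sqrt{\delta\lambda/2}+H/N\le2H\sqrt{\delta\lambda}.$$
Let $V_t^{+,\xi}$ solve (2) for $P^\xi$. It equals $Q_H(s,\xi(s))$ at $t=H$. By (P1), (P2) and induction,
$$|V_t^{+,\xi}(s)-Q_t(s,\xi(s))|\le2g(H-t)H\sqrt{\delta\lambda}.$$
The sharp bound of $P^\xi$ is therefore at least $V^\star-2gH^2\sqrt{\delta\lambda}$.

**Coverage.** For $t<H$ and $s'\in\mathcal S_{t+1}$, the sum
$$\sum_s\mu_t(s)\{\xi(s)P_1(s'\mid s)+(1-\xi(s))P_0(s'\mid s)\}$$
has mean $\mu_{t+1}(s')$. Its terms are independent and lie in $[0,C\mu_t(s)\mu_{t+1}(s')]$. It falls below $(1-\frac1{2H})\mu_{t+1}(s')$ with probability at most $\exp\{-1/(2C^2H^2\delta)\}\le e^{-\lambda}$. With probability at least $1-\beta$, this happens for no $t$ and $s'$. The state laws of $P^\xi$ then satisfy
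$$\mu_t^\xi\ge\big(1-\tfrac1{2H}\big)^{t-1}\mu_t\ge\mu_t/2$$
by induction, so $P^\xi$ has coverage $2C$.

**Conclusion.** When both events hold, Lemma 1 gives a problem with logged law $P^\xi$ whose value is at least $V^\star-2gH^2\sqrt{\delta\lambda}$. The bound $\tilde V$ must be valid in that problem. Under the mixture, $\tilde V$ therefore reaches this value with probability at least $1-\alpha-2\beta$. Subtracting the total variation distance completes the proof. □

## F Proof of Theorem 6

The families $\nu$ form a compact set in the weak topology. The integrands defining the stop-loss curves are Lipschitz in $\xi$, uniformly in $q$. By (P1) and backward induction, $J$ is continuous. The maximum defining $J_k$ is therefore attained. For $k=1$, the Jensen step of Appendix C shows that it is attained by laws on $\{\eta,1-\eta\}$, which gives the next-action bound.

**(a)** Let $\nu'$ attain $J_k(\nu)$. If no state is visited more than $k$ times, the likelihood is a product of polynomials of degree at most $k$ in distinct propensities. Such a data set has the same probability whether the propensities are drawn from $\nu$ or from $\nu'$. Some state in layers $1,\dots,H$ is visited more than $k$ times with probability $O(N(n/N)^{k+1})=o(1)$.

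Under $\nu'$, the sharp bound converges in probability to $J(\nu')=J_k(\nu)$, and it is attained by Lemma 1. Asymptotic validity gives the claim under $\nu'$, and hence under $\nu$.

**(b)** Fix the propensities. By reachability and overlap, each cell has logged probability at least a constant $p_0>0$. Let $M_z$ count the states of cell $z$ that are visited at least $k$ times. Then $\mathbb EM_z$ is at least a constant multiple of $N(n/N)^k$, which tends to infinity. Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983], so $\mathrm{Var}\,M_z\le\mathbb EM_z$.

Given $M_z$, these states form a uniformly random subset of the cell. For $j\le k$, average over them the product of the first $j$ actions logged at each. This average is unbiased for the $j$th moment of $\hat\nu_z$ and has variance at most $1/M_z$. There is therefore a deterministic $\tau_N\to0$ such that all the estimates are accurate to $\tau_N$ with probability tending to one, uniformly over the propensities.

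Let $\tilde V$ be the maximum of $J$ over the families whose first $k$ moments lie within $\tau_N$ of the estimates. Set $\tilde V=H$ if this is undefined. With probability tending to one uniformly, $\tilde V\ge J(\hat\nu)\ge V(\pi_e)$. So $\tilde V$ is asymptotically valid for every $\alpha$.

When the propensities are drawn from $\nu$, the estimated moments converge to those of $\nu$. Compactness and continuity give $\tilde V\le J_k(\nu)+o_P(1)$. Part (a), applied with every $\alpha$, gives the reverse inequality.

**(c)** Take one cell at each of two steps. Let the first have all propensities equal to $\frac12$, and let the second have $\nu_z$ uniform on $[\eta,1-\eta]$. The only reward is a Bernoulli$(\frac12)$ variable $R$ at step 2. With $G=\rho_g(R)-\frac12>0$ and $X=1-\xi_2$,
$$J(\nu)=\tfrac12+\tfrac G2\{\mathbb EX+\rho_g(X)\}.$$

Let $(l,h)$ attain the maximum in (1). Since $\rho_g(X)>\mathbb EX$, we have $l<1<h$. The minimizer $q^*$ is then unique and lies in the interior of the support of $X$. Let $v$ be the residual of $(x-q^*)_+$ after $L^2$ projection onto the polynomials of degree at most $k$. It is bounded and nonzero.

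For small $\varepsilon>0$, reweighting the uniform law by $1+\varepsilon v$ gives a probability law with the same first $k$ moments. By Danskin's theorem, the inner minimum in (1) has derivative $(h-l)\,\mathbb E v(X)^2>0$ at $\varepsilon=0$. Hence $J_k(\nu)>J(\nu)$. □
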